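\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rl}{\rightleftharpoons}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ucaj}{\textit{ucajCQ}}

\title{Resolved Answers under Non-Interacting Matching Dependencies with Equality and Edit Distance: Faster Evaluation and a Dichotomy for Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resolved answers to a query are those that survive every minimal way of enforcing a set of matching dependencies (MDs). For non-interacting MDs, Gardezi, Bertossi and Kiringa gave a polynomial-time rewriting based on transitive closure and counting. We sharpen this result when every similarity is equality or edit distance with a fixed threshold. For their conjunctive queries, subject to a proviso on ties without which their rewriting can fail, resolved answering costs near-linear time plus one ordinary evaluation of the query. Our main theorem concerns insertions and deletions of tuples, and covers every non-interacting set of MDs. If an attribute satisfies a decidable condition, its resolved values can be maintained and looked up in polylogarithmic time, up to factors polynomial in the length of the values. Otherwise, under the Orthogonal Vectors conjecture, no algorithm is polynomially faster than recomputation. For MDs that pair each attribute with itself, we also classify the self-join-free Boolean queries without joins on changeable attributes, assuming in addition the Online Matrix-Vector conjecture.
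\end{abstract}

\section{Introduction}

Records that describe the same entity often disagree, and data cleaning has to decide which of their values should be made equal. {\em Matching dependencies} (MDs) \cite{Fan08,Fan09} express such decisions as rules: similarity of two tuples on some attributes calls for a common value on others. Gardezi, Bertossi and Kiringa \cite{GBK} gave MDs a semantics in which the common value is arbitrary. The clean instances that need the fewest changes are the {\em minimally resolved instances} (MRIs), and the answers shared by all of them are the {\em resolved answers}.

Their main tractability result \cite[Theorem 4]{GBK} concerns {\em non-interacting} MDs, where no MD modifies an attribute that an MD reads. A conjunctive query with suitably restricted joins is rewritten into a query that computes the transitive closure of the matchings and selects the most frequent value in each class. The rewritten query runs in polynomial time, but the closure alone can have quadratic size. The authors therefore suggest computing it in advance and storing it. This raises two questions. How fast can the stored information be computed? And can it be kept up to date when the database changes? The second question turns out to be sensitive to small changes in the MDs.

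\begin{example}\label{ex:intro}
Let $R[A,B,C]$ and $S[A,B,C]$ list customers and account holders, each with a tax number, a branch and an address. Consider
\begin{align*}
m_1:~& R[A]=R[A]\to R[C]\rl R[C],\\
m_2:~& S[A]=S[A]\to S[C]\rl S[C],\\
m_3:~& R[A,B]=S[A,B]\to R[C]\rl S[C].
\end{align*}
Under $\{m_1,m_2,m_3\}$, we will see that a constant number of dictionary operations suffices to insert a tuple, to delete one, or to find the resolved address of one. Under $\{m_2,m_3\}$, the same tasks require almost linear time per operation, unless the Orthogonal Vectors conjecture fails. Recursion does not explain the difference: under both sets, any two matched addresses are connected by at most three matchings. \qed
\end{example}

Later work expressed the rewriting in Datalog with counting and studied further classes of MDs \cite{GB12a,GB12b}. Bertossi and Gardezi \cite{BG13} identified intractable sets of interacting MDs, and obtained a dichotomy for certain pairs of MDs with transitive similarities. These results concern a static database and separate polynomial time from NP-hardness. We know of no near-linear bounds, and of no bounds under updates, for resolved answers. Incremental record linkage has been studied with clustering objectives \cite{GDS14}, which do not involve the choice of common values. For ordinary conjunctive queries, Berkholz, Keppeler and Schweikardt \cite{BKS17} proved dichotomies for constant update time. They are the model for ours.

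Assuming that each similarity is equality or edit distance with a fixed threshold, we obtain the following results for non-interacting MDs.
\begin{enumerate}
\item The rewriting of \cite{GBK} can miss answers when values are tied. We give a condition on queries that excludes this. For these queries, we reduce resolved answering to ordinary query answering in near-linear time (Theorem \ref{thm:static}).

\item We prove a dichotomy for maintaining the resolved values of an attribute under insertions and deletions (Theorem \ref{thm:main}). For the attributes we call {\em flat}, each operation takes polylogarithmic time, up to factors polynomial in the length of the values. For all others, near-linear recomputation is essentially optimal under the Orthogonal Vectors conjecture. The MDs may involve any number of relations and pair their attributes in any way. Flatness is decidable.

\item If all changeable attributes are flat, recursion and counting can be removed from the rewriting. It becomes a first-order query over the database and one auxiliary table, in which each update changes a constant number of rows (Corollary \ref{cor:fo}).

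\item For MDs that pair each attribute with itself, we classify the self-join-free Boolean queries in the class of \cite{GBK} according to whether they can be maintained this efficiently (Theorem \ref{thm:bool}). Here we also assume the Online Matrix-Vector conjecture.
\end{enumerate}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:static} deals with static databases, and Section \ref{sec:dyn} with the dichotomy. Section \ref{sec:ivm} relates resolved answers to view maintenance, and Section \ref{sec:con} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Tuples have identifiers, so two tuples may hold the same values. Different relations have different attributes. An MD has the form
\[
R[\bar A]\approx S[\bar B]\ \to\ R[\bar C]\rl S[\bar E],
\]
where $R$ and $S$ may coincide, the lists are nonempty, and corresponding attributes share a domain. An attribute is {\em changeable} if it occurs on the right-hand side of an MD. Throughout, $M$ is a fixed finite set of MDs that is {\em non-interacting}: no changeable attribute occurs on a left-hand side. The matched pairs generate an equivalence relation on changeable attributes, whose classes are the {\em attribute classes}.

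Each domain is a separate copy of the set of strings over a finite alphabet containing $0$ and $1$. A domain is {\em exact} if its similarity is equality. It is {\em fuzzy} if similarity means edit distance at most $k$, for a fixed $k\geq 1$. We assume that every domain is of one of these two kinds. For a tuple $t$, we write $\val(t)$ for the set of its values at unchangeable attributes with exact domains. The {\em exact} and {\em fuzzy values} of a tuple will always be values at unchangeable attributes.

We split each MD into {\em rules} with one pair on the right. With every rule $\rho$ we include its converse $\rho^-$, in which the two tuples exchange roles. Neither step changes the semantics. A rule is {\em exact} if all attributes on its left-hand side have exact domains.

A {\em position} is a pair $(t,C)$ of a tuple and one of its changeable attributes, and $\val(t,C)$ means $\val(t)$. The rule $R[\bar A]\approx S[\bar B]\to R[C]\rl S[E]$ {\em links} $(t,C)$ to $(t',E)$ if $t[\bar A]\approx t'[\bar B]$. Here $t=t'$ is allowed. The connected components of the graph of links are the {\em classes} of the instance. A {\em mode} of a class is a value of maximum frequency in it.

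In the semantics of \cite{GBK}, an enforcement step gives each non-constant class an arbitrary common value and changes nothing else. An instance is resolved when all classes are constant. An MRI of $D$ is a resolved instance, reached from $D$ by such steps, that differs from $D$ in as few positions as possible. Since $M$ is non-interacting, a step does not affect the links, so one step suffices. This gives the following description.

\begin{proposition}[{\cite[Corollary 1]{GBK}}]\label{prop:mri}
The MRIs of $D$ are obtained by choosing, independently for each class, one of its modes as the value of all its positions. \qed
\end{proposition}

A tuple $\bar a$ is a {\em resolved answer} to a query $\Q$ if $\Q(\bar a)$ holds in every MRI. A conjunctive query is a \ucaj\ \cite{GBK} if every bound variable that occurs at a changeable attribute occurs only once. Queries may contain constants.

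We measure time on a random access machine, with $M$ and $\Q$ fixed. The number of tuples is $N$, and $\ell$ bounds the length of values and identifiers. The notation $\Ot$ hides factors polynomial in $\ell$ and $\log N$. Dictionaries are implemented as tries, so a dictionary operation takes time $\Ot(1)$. Our algorithms are deterministic. Our lower bounds rest on two standard conjectures, both stated for bounded-error randomized algorithms.

\smallskip\noindent{\em Orthogonal Vectors (OV).} For no $\delta>0$ can one decide, in time $n^{2-\delta}d^{O(1)}$, whether two sets of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each set. This follows from the randomized Strong Exponential Time Hypothesis \cite{Wil05}.

\smallskip\noindent{\em Online Matrix-Vector (OMv).} We use the following consequence of this conjecture \cite{HKNS15}. Suppose a Boolean $n\times n$ matrix $W$ is preprocessed in polynomial time. For no $\delta>0$ can one then compute the Boolean products $u^{\top}Wv$ for $n$ pairs $(u,v)$, each before the next pair arrives, in total time $O(n^{3-\delta})$.

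\section{The Rewriting Revisited}\label{sec:static}

The rewriting of \cite{GBK} accepts a value for a position only if it is the unique mode of its class. For some \ucaj s this loses answers. The next example uses a kind of reasoning by cases that is familiar from description logics \cite{Sch93}.

\begin{example}\label{ex:tie}
Take the MD $R[A]=R[A]\to R[C]\rl R[C]$, the instance
\[
R=\{(1,a),(2,a),(2,b),(3,b)\},\qquad E=\{(1,2),(2,3)\},
\]
and the \ucaj\ $\Q(y,z):\exists u\exists v\,(R(u,y)\wedge E(u,v)\wedge R(v,z))$. The class with key $2$ becomes $a$ in one MRI and $b$ in the other. In the first, $\Q(a,b)$ holds through $E(2,3)$, and in the second through $E(1,2)$. So $(a,b)$ is a resolved answer. The rewriting misses it, because that class has no unique mode. \qed
\end{example}

Theorem 4 of \cite{GBK} therefore needs a proviso. We use the following one.

\begin{definition}
(a) A \ucaj\ is {\em one-valued} if, for each attribute class, at most one distinct term that is a free variable or a constant occurs at the attributes of that class.

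\noindent (b) The {\em resolved value} of a position is the mode of its class if the mode is unique, and a new symbol $\bot$ otherwise. The instance $D^\sharp$ is obtained from $D$ by giving every position its resolved value. \qed
\end{definition}

For example, if every attribute is matched only with itself, then every self-join-free \ucaj\ is one-valued.

\begin{theorem}\label{thm:static}
Let $M$ be non-interacting, with exact or fuzzy domains.

\noindent (a) $D^\sharp$ can be computed from $D$ in time $\Ot(N)$.

\noindent (b) The resolved answers to a one-valued \ucaj\ are its answers on $D^\sharp$ that do not contain $\bot$. \qed
\end{theorem}

Bounds for ordinary evaluation thus carry over to resolved answers. For instance, a query is {\em free-connex} if it is acyclic and stays acyclic when an atom over its free variables is added. Its answers can be enumerated with constant delay after linear preprocessing \cite{BDG07}. Apply this to $D^\sharp$ after discarding, separately for each atom, the tuples with $\bot$ at a free variable. Then the resolved answers to a free-connex one-valued \ucaj\ are enumerated with delay $\Ot(1)$ after preprocessing time $\Ot(N)$.

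\section{Resolved Values under Updates}\label{sec:dyn}

An {\em update} inserts or deletes one tuple of the unresolved instance. One update can change the resolved values of linearly many positions, so we do not try to store $D^\sharp$. Instead, for a changeable attribute $C$, a {\em $C$-lookup} takes a tuple identifier $t$ and returns the current resolved value of $(t,C)$. This is resolved answering for the one-atom query that returns the identifier and the attribute $C$, with the identifier given. Without deletions, the problem is always easy.

\begin{proposition}\label{prop:ins}
Starting from the empty instance, insertions can be processed in amortized time $\Ot(1)$, with all lookups taking time $\Ot(1)$. \qed
\end{proposition}

\subsection{Flat attributes}

With deletions, the difficulty comes from large groups of positions that can be attached to a class and detached from it independently of each other. The following condition excludes this. It requires each position to be held in its class by values that it shares with the position being looked up.

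\begin{definition}\label{def:flat}
(a) The {\em cell} of a position $(t,A)$ is the set of positions of $t$ that can be reached from it using only links between positions of $t$.

\noindent (b) Let $Z$ be a set of values. A position $p$ is {\em $Z$-anchored} in $D$ if an exact rule links a position in the cell of $p$ to some position of $D$, and all the values compared by the rule in doing so belong to $Z$. A link from a position to itself counts.

\noindent (c) A changeable attribute $C$ is {\em flat} if the following holds in every instance. Whenever a walk of one or more links leads from a position $p$ to a position $r$ with attribute $C$, the position $p$ is $(\val(p)\cap\val(r))$-anchored. \qed
\end{definition}

\begin{example} (Example \ref{ex:intro} continued)
Under $\{m_1,m_2,m_3\}$, the tuples along a walk have the same $A$-value $a$. Each position is linked to itself by $m_1$ or $m_2$, which compare only $a$. Hence $R[C]$ and $S[C]$ are flat.

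Under $\{m_2,m_3\}$, take the walk through $R(a,b,\cdot)$, $S(a,b,\cdot)$, $S(a,b',\cdot)$, $R(a,b',\cdot)$. Its first tuple shares only $a$ with each of the last two, and every link at its first position compares $b$. So neither attribute is flat. \qed
\end{example}

Although the definition ranges over all instances, it can be checked.

\begin{proposition}\label{prop:dec}
Given $M$ and $C$, it is decidable whether $C$ is flat. \qed
\end{proposition}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $M$ be any non-interacting set of MDs with exact or fuzzy domains, and let $C$ be a changeable attribute.

\noindent (a) If $C$ is flat, then after preprocessing time $\Ot(N)$, every update and every $C$-lookup takes worst-case time $\Ot(1)$. If all rules are exact, each takes $O(1)$ dictionary and arithmetic operations.

\noindent (b) If $C$ is not flat and the OV conjecture holds, then for no $\varepsilon>0$ can both updates and $C$-lookups be handled in amortized time $\Ot(N^{1-\varepsilon})$, even with polynomial preprocessing time and randomization. \qed
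\end{theorem}

The exponent in (b) is optimal, because Theorem \ref{thm:static} recomputes all resolved values in time $\Ot(N)$. So, under the OV conjecture, the optimal exponent is always $0$ or $1$.

For (a), we show that a class containing a flat attribute is a union of boundedly many groups, each described by values common to the whole class. We keep value frequencies for all potential unions of this kind, whether or not they are classes at present. A tuple contributes to boundedly many of them, so merging or splitting classes never requires recounting. For (b), we turn any violation of flatness into a family of independent switches, one for each coordinate of an OV instance.

The data structure in (a) also serves queries with joins.

\begin{corollary}\label{cor:fo}
Suppose that all changeable attributes are flat.

\noindent (a) For every quantifier-free conjunctive query, one can test in time $\Ot(1)$ whether a given tuple is a resolved answer, with update time $\Ot(1)$.

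\noindent (b) There is a table $\mathit{Top}$ with $O(N)$ rows such that every one-valued \ucaj\ has a first-order rewriting over $D$ and $\mathit{Top}$. The rewriting may use identifiers and similarity predicates. Each update changes $O(1)$ rows of $\mathit{Top}$, and these are found in time $\Ot(1)$. \qed
\end{corollary}

\section{The View Maintenance Connection}\label{sec:ivm}

We now monitor a fixed candidate answer to a query with existential joins. Substituting the candidate gives a Boolean query with constants, and after each update we must report whether it holds in all MRIs.

Call $M$ {\em diagonal} if every MD pairs each attribute with itself, on both sides. This includes the key-like MDs that \cite{GBK} relates to consistent query answering. For diagonal sets, flatness has a simple form.

\begin{proposition}\label{prop:diag}
Let $M$ be diagonal. Then $C$ is flat iff some exact rule for $C$ has a left-hand side $X_C$ that is contained in the left-hand side of every rule for $C$. \qed
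\end{proposition}

Let $\Q$ be a self-join-free Boolean \ucaj\ that does not mention identifiers. A changeable attribute is {\em tested} if $\Q$ has a constant at it. When all tested attributes are flat, we define an ordinary query $\Q^+$. Delete the changeable arguments from all atoms of $\Q$. Then, for each tested attribute $C$, add an atom with a new predicate $K_C$, whose arguments are the terms of $\Q$ at $X_C$.

A Boolean conjunctive query is {\em hierarchical} if, for any two variables, the sets of atoms containing them are nested or disjoint. The truth value of a hierarchical query can be maintained in constant time per update after linear preprocessing \cite{BKS17}.

\begin{theorem}\label{thm:bool}
Let $M$ be diagonal and non-interacting, with exact or fuzzy domains, and let $\Q$ be as above. Consider maintaining whether $\Q$ holds in all MRIs, with polynomial preprocessing time.

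\noindent (a) If all tested attributes are flat and $\Q^+$ is hierarchical, update time $\Ot(1)$ suffices.

\noindent (b) If all tested attributes are flat and $\Q^+$ is not hierarchical, amortized update time $\Ot(N^{1/2-\varepsilon})$ is impossible for every $\varepsilon>0$, under the OMv conjecture.

\noindent (c) If some tested attribute is not flat, amortized update time $\Ot(N^{1-\varepsilon})$ is impossible for every $\varepsilon>0$, under the OV conjecture. \qed
\end{theorem}

\begin{example}
Take $R[A,B,C]$ with the MD $R[A]=R[A]\to R[C]\rl R[C]$. The query $\exists x\exists y\,(R(x,y,c)\wedge T(y))$ is hierarchical, and $C$ is flat. Nevertheless, it falls under (b), because $\Q^+$ has the atoms $K_C(x)$, $R(x,y)$ and $T(y)$. With $T(x)$ in place of $T(y)$, it falls under (a). \qed
\end{example}

\section{Conclusions}\label{sec:con}

For non-interacting MDs with equality and fixed-threshold edit distance, we have reduced the cost of the closure and counting in the rewriting of \cite{GBK} to near-linear time. We have also determined, under the OV conjecture, when the result can be maintained polynomially faster than it can be recomputed. This happens exactly for the flat attributes, and then time $\Ot(1)$ per operation suffices.

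Our classification of lookups covers all non-interacting sets, but that of Boolean queries is limited to diagonal sets and self-join-free queries. We do not claim that the exponents in Theorem \ref{thm:bool} are optimal for every query. Interacting MDs, and similarities under which a value has superpolynomially many neighbors, are not covered.

\appendix
\section{Auxiliary Results and Proofs}

Two elementary structures are used throughout.

A {\em histogram} stores a multiset of values. It keeps the size of the multiset, the frequency of each value, a doubly linked list of the values with each frequency, and the largest frequency. Adding or removing one occurrence changes the largest frequency by at most one. So this operation, and that of reporting the mode if it is unique, take $O(1)$ dictionary operations.

For a rule $\rho: R[\bar A]\approx S[\bar B]\to R[C]\rl S[E]$ and a vector $\bar a$, the {\em bucket} $(\rho,\bar a)$ consists of the positions $(t,C)$ with $t[\bar A]=\bar a$. Its {\em partners} are the buckets $(\rho^-,\bar b)$ with $\bar a\approx\bar b$. Two positions are linked iff they lie in partner buckets. Only $\ell^{O(1)}$ strings are within a fixed edit distance of a given one, so the partners of a bucket can be listed in time $\Ot(1)$. For an exact rule there is one partner.

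\begin{proof}[Proof of Theorem \ref{thm:static}]
(a) Call a nonempty bucket {\em active} if it has a nonempty partner. Form the graph on positions and active buckets that joins each active bucket to its members and to its nonempty partners. Linked positions are connected in this graph. Conversely, the members of two nonempty partner buckets all lie in one class. So the components of the graph give the classes. The graph has size $\Ot(N)$ and is built in that time. One histogram per component then yields $D^\sharp$.

(b) Let $\bar a$ be free of $\bot$, and suppose that an assignment satisfies $\Q(\bar a)$ in $D^\sharp$. Every position holding $\bot$ that it uses is matched by a bound variable, and this variable occurs only once. In any MRI we can give the variable the value of that position. So $\bar a$ is a resolved answer.

Conversely, let $\bar a$ be a resolved answer. The query $\Q(\bar a)$ has at most one constant at each attribute class, and each class of positions lies within one attribute class. By Proposition \ref{prop:mri}, some MRI gives every class with several modes a value other than the corresponding constant. In a satisfying assignment for this MRI, the positions of those classes are matched only by bound variables that occur once. Setting these variables to $\bot$ satisfies $\Q(\bar a)$ in $D^\sharp$.
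\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ins}]
Under insertions, the graph in the preceding proof only grows. Its new edges are found by inspecting the buckets of the new tuple and their partners, and by scanning a bucket once when it becomes active. The total time is $\Ot(N)$. Keep a component label at each vertex and a histogram for each component. As in weighted union, merge two components by moving the vertices of the smaller one, with their values, into the larger one. Each vertex moves $O(\log N)$ times.
\end{proof}

The next lemma supplies the fuzzy values for two later proofs.

\begin{lemma}\label{lem:str}
For each $d$, a fuzzy domain contains strings $o$, $f_j$ and $g_{j,A}$ of length $O(d)$, for $1\leq j\leq d$ and all attributes $A$, with these properties. We have $o\approx f_j\approx g_{j,A}$. Among all these strings, $g_{j,A}$ is similar only to itself and to $f_j$. The string $o$ consists of zeros, and $g_{j,A}$ has $2k$ ones, where $k$ is the threshold.
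\end{lemma}
\begin{proof}
Let $J$ be an ordered set consisting of all indices $j$ and pairs $(j,A)$. For $I\subseteq J$, let $w(I)$ have one segment per element of $J$, equal to $1^k0^k$ for elements of $I$ and to $0^{2k}$ for the others. If $|I\triangle I'|\leq1$, then $k$ substitutions turn $w(I)$ into $w(I')$.

Conversely, in an alignment of cost at most $k$, aligned letters are at most $k$ places apart. So a one in a segment indexed by $I\triangle I'$ is not aligned with a one, and needs an edit of its own. This gives $k|I\triangle I'|\leq k$. Take $o=w(\emptyset)$, $f_j=w(\{j\})$ and $g_{j,A}=w(\{j,(j,A)\})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Consider a walk $(t_0,A_0),\ldots,(t_m,A_m)$ that violates flatness, with $A_m=C$. We may discard all other tuples, and use a separate copy of a tuple for each of its occurrences. We may also give $t_0$ the fuzzy values $g_{1,A}$ of Lemma \ref{lem:str}, and set every fuzzy value of the other tuples to $f_1$. The walk survives, the links made by exact rules are unchanged, and the cell of $(t_0,A_0)$ can only shrink. After this normalization all fuzzy comparisons hold, except those between two different attributes of $t_0$.

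It remains to search for the exact values. Up to renaming, there are finitely many choices of $t_0$, $A_0$ and $Z\subseteq\val(t_0)$. Fix one for which $t_0$ alone does not make $(t_0,A_0)$ $Z$-anchored. The {\em type} of another position records its attribute, the equalities among the exact values of its tuple, and their equalities with elements of $\val(t_0)$. There are finitely many types. Whether a tuple makes $(t_0,A_0)$ $Z$-anchored depends only on the type, and we delete the types for which it does.

Join two remaining types if they have linked representatives. Positions of the same type differ by a permutation of values that fixes $\val(t_0)$, so every walk of types is realized by a walk of positions. Now test whether some type linked to $(t_0,A_0)$ reaches a type with attribute $C$ whose values meet $\val(t_0)$ exactly in $Z$. The attribute $C$ is not flat iff this test succeeds for some choice.
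\end{proof}

Flatness speaks of the values shared by two positions. The algorithm needs the values shared by a whole class. The passage from one to the other adapts the standard argument that finite supports are closed under intersection \cite{GP02}.

\begin{lemma}\label{lem:common}
Let $H$ be a class of $D$ with at least two positions, one of which has a flat attribute. Let $Z=\bigcap_{q\in H}\val(q)$. Then every $p\in H$ is $Z$-anchored in $D$.
\end{lemma}
\begin{proof}
Links depend only on the attributes of the positions and on the unchangeable parts of their tuples. In this proof we identify a position with these data. Let $G$ be the group of permutations of the exact domains that preserve each domain and fix $Z$ pointwise. It acts on positions and preserves links. Let $\Gamma$ be the graph of links on $\bigcup_{h\in G}h(H)$, and let $\Gamma_0$ be its component containing $H$. The permutations that map $\Gamma_0$ onto itself form a subgroup $G_0$.

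For each exact value $a\notin Z$ of a tuple of $H$, choose a different new value $a'$ in the same domain. Some member of $H$ lacks $a$, and so is fixed by the transposition of $a$ and $a'$. Hence this transposition lies in $G_0$, and so does the product $g$ of all these transpositions.

Let $r\in H$ have a flat attribute. Then $\Gamma$ contains a walk from $p$ to $g(r)$. It can be taken of positive length, because $p$ has a link. Moreover, $\val(p)\cap\val(g(r))=Z$. Apply flatness to the finite instance formed by the tuples of this walk. We obtain an exact rule that links the cell of $p$ to a position of a tuple $h(t)$ and compares only values in $Z$, where $h\in G$ and $t$ is a tuple of $H$. The tuples $h(t)$ and $t$ hold the same elements of $Z$ at the same attributes. So the rule also links the cell of $p$ to a position of $t$, comparing the same values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
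Let $p=(t,A)$ and $Z\subseteq\val(t)$. The {\em $Z$-pattern} of $p$ has two parts. The first is the set of attributes in the cell of $p$. The second is the vector of exact values of $t$, with each value outside $Z$ replaced by $*$. A position has $O(1)$ patterns, and they depend only on its own tuple. For each $Z$ there are $O(1)$ possible $Z$-patterns. The {\em members} of a pattern are the current positions that have it.

Call a $Z$-pattern {\em anchored} if it has a $Z$-anchored member. The rule that anchors this member reads only attributes that are not replaced by $*$. It therefore links the cell of every member to one and the same position. So all members of an anchored pattern lie in one class.

Two $Z$-patterns are {\em adjacent} if they have linked members. A {\em $Z$-block} is a set of anchored $Z$-patterns that is connected under adjacency. Its members are those of its patterns. We have two facts.
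\begin{enumerate}
\item[(i)] The members of a block lie in one class.
\item[(ii)] If a class $H$ has at least two positions, one of them with a flat attribute, then $H$ is the set of members of a $Z$-block, for $Z=\bigcap_{q\in H}\val(q)$.
\end{enumerate}
Fact (i) follows from the preceding paragraph. For (ii), take the $Z$-patterns of the positions of $H$. They are anchored by Lemma \ref{lem:common}, and connected because $H$ is. Their members include $H$, and by (i) they include nothing else.

We maintain the following data, storing only nonempty entries:
\begin{itemize}
\item the size of each bucket, and the number of its members with each pattern;
\item for two distinct $Z$-patterns, the number of links between their members, counted once for each rule that produces them;
\item for every $Z$ and every set $\Omega$ of $Z$-patterns, a histogram of the values of the members of $\Omega$, whether or not $\Omega$ is a block.
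\end{itemize}

To process an update, add or remove the positions of the tuple one at a time. A position belongs to $O(1)$ buckets and $O(1)$ histograms. For each of its $Z$-patterns, its links to any other $Z$-pattern are counted by summing the stored counts over the partner buckets. This takes time $\Ot(1)$, and $O(1)$ operations if all rules are exact. Preprocessing consists of $N$ insertions.

For a lookup at $p=(t,C)$, go through all $Z\subseteq\val(t)$ and all sets $\Omega$ of $Z$-patterns that contain the $Z$-pattern of $p$. A pattern is anchored iff it has a member and, for some exact rule that starts at an attribute of its cell and reads no $*$, the partner bucket is nonempty. Adjacency is read from the link counters. Thus $O(1)$ operations determine which sets $\Omega$ are blocks.

If there is no such block, then by (ii) the class of $p$ is $\{p\}$, and we return $t[C]$. Otherwise, by (i) and (ii), a block with the most members among them has exactly the class of $p$ as its members. Its histogram gives the resolved value.
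\end{proof}

The lower bound follows the scheme of \cite{AV14}, in which one set of vectors is stored and each vector of the other set causes a few updates. The use of modes to detect common elements of sets comes from range mode lower bounds \cite{CDLMW14}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix an instance with a walk $(t_0,A_0),\ldots,(t_m,A_m)$, where $A_m=C$, such that $(t_0,A_0)$ is not $Z$-anchored for $Z=\val(t_0)\cap\val(t_m)$. By traversing the first link three times, we may assume $m\geq3$. The walk depends only on $M$ and $C$.

\smallskip\noindent{\em Switches.} For $1\leq j\leq d$, let $h_j$ be an injective, domain-preserving renaming of the exact values of the walk. It fixes $\val(t_m)$, and sends every other value to a new one used for this $j$ only. Using Lemma \ref{lem:str} in each fuzzy domain, we define three kinds of tuples by their unchangeable parts.

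\begin{center}
\begin{tabular}{l|l|l}
tuple & relation and exact values & fuzzy value at $A$\\ \hline
{\em $j$-voter} & as in $h_j(t_0)$ & $g_{j,A}$\\
{\em $j$-connector} number $i$, for $0<i<m$ & as in $h_j(t_i)$ & $f_j$\\
{\em root} & as in $t_m$ & $o$
\end{tabular}
\end{center}

\noindent Our instances contain any number of voters and roots. For each $j$, they contain either all $m-1$ of the $j$-connectors, in which case $j$ is {\em on}, or none, in which case $j$ is {\em off}. We claim the following.
\begin{enumerate}
\item[(1)] If $j$ is on, the $A_0$-positions of all $j$-voters and the $C$-positions of all roots lie in one class.
\item[(2)] If $j$ is off, the class of the $A_0$-position of a $j$-voter contains only positions of $j$-voters.
\end{enumerate}
For (1), follow the original walk from a voter, through the connectors, to a root. Its exact comparisons are preserved by $h_j$. Its fuzzy comparisons hold because $g_{j,A}\approx f_j\approx o$.

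For (2), let $L$ be the set of attributes in the cell of the $A_0$-position of a $j$-voter. Inside a voter, a fuzzy comparison holds only between an attribute and itself. So every link inside a voter also exists inside $t_0$, and $L$ is contained in the attribute set of the cell of $(t_0,A_0)$. All $j$-voters have the same unchangeable part, so links among them do not lead out of $L$.

Suppose that a rule links an $L$-position of a $j$-voter to a tuple $z$ that is a root, or a voter or connector of another index. By Lemma \ref{lem:str}, every fuzzy comparison between the two tuples fails, so the rule is exact. All exact values that they share lie in $Z$. The renamings fix $Z$ and send no other value into $Z$. Hence the same rule links the cell of $(t_0,A_0)$ to the tuple $t_i$ from which $z$ was made, comparing only values in $Z$. This contradicts the choice of the walk and proves (2).

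\smallskip\noindent{\em Testing one vector.} Let $\mathcal U,\mathcal V\subseteq\{0,1\}^d$ be an OV instance. By adding two coordinates, equal to $0$ in $\mathcal U$ and to $1$ in $\mathcal V$, we may assume that each $v\in\mathcal V$ has at least two ones.

Let $\mathcal U'\subseteq\mathcal U$. Choose distinct values $c$ and $c_u$, for $u\in\mathcal U'$, in the common domain of $A_0$ and $C$. The initial instance has, for every $u\in\mathcal U'$ and every $j$ with $u_j=0$, one $j$-voter with value $c_u$ at $A_0$. Here and below, each position whose value is not specified gets a new value that occurs nowhere else.

To process a vector $v$ with $w$ ones, switch on the indices $j$ with $v_j=1$, and insert $w$ roots with value $c$ at $C$. Perform a $C$-lookup at one root, and then undo the insertions. This takes $O(d)$ operations. By (1) and (2), in the class that is looked up, $c$ occurs $w\geq2$ times, and $c_u$ occurs
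\[
|\{j: v_j=1,\ u_j=0\}| = w-\langle u,v\rangle
\]
times. Every other value occurs at most once. So the lookup returns $c$ iff no vector of $\mathcal U'$ is orthogonal to $v$.

\smallskip\noindent{\em Running time.} Suppose that preprocessing takes time $\Ot(N^e)$, with $e\geq1$, and that operations take amortized time $\Ot(N^{1-\varepsilon})$, with $0<\varepsilon<1$. Split $\mathcal U$ into $O(n/s)$ parts $\mathcal U'$ of size at most $s=\lceil n^{1/(e+1)}\rceil$, and test all of $\mathcal V$ against each part. We have $N=O(sd)$ and $\ell=O(d+\log n)$. Up to factors polynomial in $d$ and $\log n$, the total time is
\[
\frac ns\left(s^e+n\,s^{1-\varepsilon}\right)=O\!\left(n^{2-2/(e+1)}+n^{2-\varepsilon/(e+1)}\right).
\]
This contradicts the OV conjecture. If the data structure is randomized, run $O(\log n)$ independent copies and take the majority of their answers.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fo}]
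(a) After substituting the candidate, it suffices to test each ground atom. Consider the tuples that agree with the atom on all unchangeable attributes. If there are none, reject. Otherwise they all have the same links. Let $L$ be the set of changeable attributes at which they have a link, which can be read from the bucket sizes.

For each attribute in $L$, the positions of these tuples lie in one class. Their remaining values never change. So the atom holds in all MRIs iff the lookups on $L$ return the values of the atom, and one of these tuples agrees with the atom outside $L$. The latter is tested by keeping a counter for each tuple of each projection of the relation.

(b) Let $\mathit{Top}$ have a row $(\Omega,v)$ whenever the histogram of $\Omega$ has the unique mode $v$. A set $\Omega$ of $Z$-patterns is encoded by the sorted list of $Z$, padded to a fixed length, and a tag from a fixed finite set. An update affects $O(1)$ histograms, which gives the bounds.

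Links, cells, patterns, anchoring and adjacency are first-order definable. So is being a block, because $|\Omega|=O(1)$. By facts (i) and (ii), a position $p$ has resolved value $v\neq\bot$ iff one of the following holds:
\begin{itemize}
\item $p$ holds $v$ and is linked to no other position;
\item for some row $(\Omega,v)$, the set $\Omega$ is a block, $p$ is a member, and no link leads from a member to a non-member.
\end{itemize}
Thus $D^\sharp$ is first-order definable, and Theorem \ref{thm:static}(b) gives the rewriting.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
If $X_C$ exists, then all tuples on a walk ending at attribute $C$ agree on $X_C$. The rule with left-hand side $X_C$ links each position of the walk to itself and compares only these values. So $C$ is flat.

Conversely, start with a tuple whose exact values are pairwise distinct. For each rule for $C$ in turn, pass to a new tuple that keeps all fuzzy values and the values on the left-hand side of that rule, and has new exact values elsewhere. This is a walk. Its two ends share only the exact values at attributes that belong to every left-hand side. If $C$ is flat, some exact rule for $C$ compares only such attributes.
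\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bool}]
Since $M$ is diagonal and $\Q$ is self-join-free, $\Q$ is one-valued. For a tested attribute $C$, let $c_C$ be its constant. If $C$ is flat, its classes are the groups of tuples that agree on $X_C$.

(a) Maintain the projections of the relations onto their unchangeable attributes. Also maintain the relation $K_C$ of the $X_C$-values whose group has the unique mode $c_C$. With counters and histograms, an update of $D$ causes $O(1)$ updates of these relations, found in time $\Ot(1)$. By Theorem \ref{thm:static}(b), $\Q$ holds in all MRIs iff $\Q^+$ holds in these relations. Constants can be removed from $\Q^+$ by a selection on each atom, and the algorithm of \cite{BKS17} applies.

(b) We simulate an arbitrary instance $I$ over the schema of $\Q^+$. For each fact of $I$ in a projected relation, $D$ has one tuple with that unchangeable part. For each fact $K_C(\bar a)$ such that one of these tuples has $\bar a$ at $X_C$, it also has two further copies of one such tuple, with $c_C$ at $C$. All other positions get distinct new values.

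A nonempty group then has the unique mode $c_C$ if $K_C(\bar a)\in I$, and does not contain $c_C$ otherwise. So $\Q$ holds in all MRIs of $D$ iff $I\models\Q^+$. An update of $I$ causes $O(1)$ updates of $D$: we keep a list of the facts in each group, and move the two copies to another fact when the one they copy is deleted.

It remains to apply the reduction of \cite{BKS17}, which we recall. The query $\Q^+$ is self-join-free. It has variables $x,y$, an atom $\alpha$ with $x$ but not $y$, an atom $\gamma$ with $y$ but not $x$, and an atom with both. Let $x$ and $y$ each range over $n$ values, and fix the other variables. The atoms with both variables encode the matrix $W$, while $\alpha$ encodes $u$ and $\gamma$ encodes $v$. Every other atom receives all its instantiations. Then $\Q^+$ holds iff $u^\top Wv=1$. Here $N=O(n^2)$, and each pair $(u,v)$ costs $O(n)$ updates. Update time $\Ot(N^{1/2-\varepsilon})$ would give total time $\Ot(n^{3-2\varepsilon})$, contradicting OMv.

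(c) Let $C$ be a tested attribute of $R$ that is not flat. Use the reduction for Theorem \ref{thm:main}(b), with $c=c_C$. As $M$ is diagonal, all its tuples belong to $R$. Fix an assignment to the variables of $\Q$, and put the image of each atom other than the $R$-atom into its relation. These tuples never change. Give every $R$-tuple the required constant at each tested attribute other than $C$.

We also need a tuple in the class of the roots that has the unchangeable values assigned to the $R$-atom. Diagonal rules compare values only within a column. So we can rename the exact values, column by column, to give the roots the assigned ones. In a fuzzy column with assigned value $\sigma$, prefix all values with $\sigma$. This preserves edit distances.

Now add a permanent chain of $O(d)$ tuples with the exact values of the roots and new values at $C$. Along the chain, each fuzzy column runs through $\sigma,\sigma0,\sigma00,\ldots,\sigma o$ and then stays at $\sigma o$. Any rule for $C$ links consecutive tuples of the chain, and links the last one to the roots. The fuzzy values of the chain have $2k$ fewer ones than those of the voters, so they are dissimilar to them. Hence claims (1) and (2) remain valid.

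If $c_C$ is the unique mode of the class of the roots, the first tuple of the chain witnesses $\Q$ in every MRI. Otherwise some MRI has no occurrence of $c_C$ at $C$, and $\Q$ fails there. So monitoring $\Q$ replaces the lookup, and the same running time analysis applies.
\end{proof}

\end{document}
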